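\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Exact Limit of Efficient Universalization of Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A universal adversarial perturbation fools a classifier on many inputs at once. Kamath et al.~\cite{Kamath} build one from a few input-dependent perturbations by singular value decomposition, and analyze it in a model where each input is fooled by a halfspace of perturbations. We determine exactly how well an efficient method can do in this model. Suppose that the best perturbation of a given norm fools a fraction $\alpha<1$ of the inputs, and let $\Phi$ be the standard normal distribution function. We give a polynomial-time algorithm that fools a fraction $\Phi(-\sqrt{1/\alpha-1})$, up to arbitrarily small slack in rate and norm, from a number of test examples that does not depend on the dimension. We prove that beating this rate by any constant is NP-hard, for every $\alpha$, even on ReLU networks with one hidden layer. We also find the exact optimal rate when the attacker may exceed the norm by any constant factor. The hardness proof rests on a new way of forcing the vectors of a subspace to spread their norm evenly, and it needs neither the Unique Games Conjecture nor the Small-Set Expansion Hypothesis.
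\end{abstract}

\section{Introduction}
An input-dependent adversarial attack $\A$, such as FGSM~\cite{Goodfellow} or DeepFool~\cite{DeepFool}, takes an input $x$ and returns a short vector $\A(x)$ that changes the label assigned by a classifier $f$. Moosavi-Dezfooli et al.~\cite{UAP} discovered that a single short vector $v$ can often change the labels of most inputs. Such a vector is a \emph{universal} perturbation, and the probability that $f(X+v)\ne f(X)$ on a random input $X$ is its \emph{fooling rate}.

Kamath et al.~\cite{Kamath} proposed to \emph{universalize} an arbitrary attack, that is, to compute $v$ from the vectors $\A(x_1),\dots,\A(x_n)$ on a few test examples. Their SVD-Universal algorithm returns the top singular vector of the normalized attack directions. Their analysis assumes that $x$ is fooled by every $v$ in the halfspace $\ip{v}{\A(x)}\ge\|\A(x)\|^2$, and it gives a good fooling rate when one singular value dominates. It does not compare the output with the best universal perturbation. This leaves two questions: (a) How close to the best universal perturbation can an efficient method come, using few examples? (b) Could a more elaborate method come closer?

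We answer both questions exactly. Our results are as follows.

\medskip
\noindent$\bullet$ If some perturbation of norm $R$ fools a fraction $\alpha$ of the inputs in the halfspace model, then our algorithm, Gauss-Universal, finds one of essentially the same norm that fools essentially a fraction
\[
\Phi\Big(-\sqrt{1/\alpha-1}\Big)
\]
(Theorem~\ref{thm:alg}). It makes no assumption on the spectrum, and its sample size is independent of the dimension (Theorem~\ref{thm:sample}).

\noindent$\bullet$ For every $\alpha\in(0,1)$, exceeding this rate by any constant is NP-hard (Theorem~\ref{thm:hard}). Table~\ref{tab} lists some values.

\noindent$\bullet$ The algorithm and the hardness result still match when the attacker may use norm $CR$, for every $C\ge1$. As $\alpha\to0$, retaining a constant fraction of the best rate requires exactly $C=(1+o(1))/\sqrt{2\alpha\ln(1/\alpha)}$ (Corollary~\ref{cor:norm}).

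\noindent$\bullet$ The hardness holds for the true fooling rate of ReLU networks with one hidden layer, and the attainable rate decays exponentially in the number of classes. With ten classes it is NP-hard to fool $2.1\%$ of the inputs even when $99\%$ can be fooled (Corollary~\ref{cor:classes}).

\begin{table}[h]
\centering
\caption{The best fooling rate that can be guaranteed in polynomial time at the same norm.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Best possible rate $\alpha$ & 0.1 & 0.2 & 0.5 & 0.8 & 0.9 & 0.99\\ \hline
Best efficient rate & 0.0013 & 0.023 & 0.159 & 0.309 & 0.369 & 0.460\\ \hline
\end{tabular}
\end{table}

\section{Related Work}
Spectral constructions of universal perturbations are due to Khrulkov and Oseledets~\cite{KO}, who use Jacobians of hidden layers, and to Kamath et al.~\cite{Kamath}. Lei et al.~\cite{Lei} recently derived a principal component attack from a quadratic surrogate of the loss. These methods optimize a moment of the projections, which can be unrelated to the fooling rate (see Section~\ref{sec:alg}).

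In the halfspace model, the task is to satisfy as many linear inequalities as possible inside a ball. Ben-David, Eiron and Simon~\cite{BES} proved that related densest region problems are NP-hard to approximate within some constant. Without a norm bound, Guruswami and Raghavendra~\cite{GR} and Feldman et al.~\cite{FGKP} proved that agreement $1-\eps$ with a halfspace is NP-hard to distinguish from agreement $1/2+\eps$. This corresponds to the endpoint $\alpha\to1$ of our curve. With a margin, nearly optimal agreement is attainable in time exponential in the inverse squared margin~\cite{BS,DKM}. We know of no earlier matching bounds for $0<\alpha<1$ under a norm bound.

Our reduction starts from smooth label cover~\cite{Khot} and encodes it as a subspace, following Guruswami et al.~\cite{GRSW} and Bri\"et, Regev and Saket~\cite{BRS}. Lemma~\ref{lem:spread} is their decoding argument, written for vector values. That method gives tight results for objectives that gain nothing when a vector concentrates its norm on part of the instance. A tail probability does gain from such concentration. For related problems with this feature, hardness has been derived from the Small-Set Expansion Hypothesis, by Barak et al.~\cite{Barak} for $2\to q$ norms and by Hopkins and Li~\cite{HL} for certificates in robust statistics. Our main technical contribution, Theorem~\ref{thm:core}, controls the concentration unconditionally, outside an arbitrarily small part of the instance. Its gadget borrows an idea of Benjamini, Schramm and Wilson~\cite{BSW}, who used cycles in a layered pointer graph to evaluate a Boolean function while rarely reading any given bit.

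Our algorithm combines three known ideas. These are the one-sided Chebyshev bound as a convex surrogate for a probability~\cite{MPM}, Gaussian rounding~\cite{GW}, and the selection of a minimum-norm solution of a relaxation, as in list-decodable learning~\cite{KKK,RY}.

\section{Gauss-Universal: An Optimal Method to Universalize an Attack}\label{sec:alg}
We first fix the notation. Unmarked norms are Euclidean for vectors and spectral for matrices. Put $a(x)=\A(x)/\|\A(x)\|^2$ if the attack succeeds on $x$, and $a(x)=0$ otherwise. For a random input $X\in\R^d$, define
\[
F(v)=\Pr\big(\ip{a(X)}{v}\ge1\big),\qquad \OPT(R)=\max_{\|v\|\le R}F(v).
\]
Under the halfspace assumption of~\cite{Kamath}, the fooling rate of $v$ is at least $F(v)$. A finite list $a_1,\dots,a_n$ of rational vectors defines $F$ and $\OPT$ through the uniform distribution on the list.

The top singular vector has no guarantee relative to $\OPT$. To see this, take orthonormal vectors $e,e',e_1,e_2,\dots$. Let a fraction $\tau$ of the $a_i$ equal $e'$, and let the others be $a_i=e+Le_i$. For large $L$ and $n$, SVD-Universal returns $\pm e'$, and no multiple of it has $F>\tau$. Yet $F(e)=1-\tau$.

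For $C\ge1$ and $0<\beta\le1$, let
\[
h_C(\beta)=\Phi\Big(-\frac1C\sqrt{\frac1\beta-1}\Big),\qquad h_C(0)=0 .
\]
This function is continuous and increasing on $[0,1]$, with $h_C(1)=1/2$. Let $\Psi_C$ be its greatest convex minorant. It is nondecreasing, and it depends continuously on $C$. We will show that $\Psi_C$ is the optimal curve.

For $C=1$ no convexification is needed. With $t=\sqrt{1/\beta-1}$ we have $h_1'(\beta)=\Phi'(t)(1+t^2)^2/(2t)$. The logarithmic derivative of this expression in $t$ is $-(t^2-1)^2/(t+t^3)\le0$. Since $t$ decreases with $\beta$, the function $h_1$ is convex, and
\[
\Psi_1(\alpha)=\Phi\big(-\sqrt{1/\alpha-1}\big).
\]

Our algorithm replaces the single direction of SVD-Universal by a Gaussian distribution of perturbations. Rescale so that $R=1$. Given a mean $\mu$ and a second moment matrix $Q\succeq\mu\mu^T$, write
\[
\Sigma=Q-\mu\mu^T,\qquad t_i=1-\ip{a_i}{\mu},\qquad
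q_i=t_i^2+a_i^T\Sigma a_i=1-2\ip{a_i}{\mu}+a_i^TQa_i .
\]
With $t_+=\max(t,0)$ and $0/0=0$, define
\[
\mathcal K_\alpha=\Big\{(\mu,Q):\ Q\succeq\mu\mu^T,\ \ \tr Q\le1,\ \ \frac1n\sum_{i=1}^n\frac{(t_i)_+^2}{q_i}\le1-\alpha\Big\}.
\]
Both $t_i$ and $q_i$ are affine in $(\mu,Q)$, so $\mathcal K_\alpha$ is a compact convex set with a semidefinite description. At $(\mu,Q)=(v,vv^T)$, the $i$-th summand is $0$ if $\ip{a_i}{v}\ge1$ and is $1$ otherwise. Hence $(v,vv^T)\in\mathcal K_\alpha$ whenever $\|v\|\le1$ and $F(v)\ge\alpha$.

The norm of a Gaussian vector fluctuates if $\Sigma$ has a large eigenvalue. We remove large eigenvalues by a bounded search along top singular vectors. For a center $z\in\R^d$, let
\[
M_z(\mu,Q)=Q-\mu z^T-z\mu^T+zz^T=\Sigma+(\mu-z)(\mu-z)^T .
\]

\begin{algorithm}[h]
\KwData{Vectors $a_1,\dots,a_n$, scaled so that $R=1$, and parameters $C\ge1$ and $\eps,\delta\in(0,1)$.}
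\KwResult{A universal perturbation of norm at most $(1+\eps)C$.}
Set $\eta=\eps^3/3$. For each $\alpha\in\{0,1/n,\dots,1\}$ with $\mathcal K_\alpha\ne\emptyset$, explore a tree of centers of depth $\lfloor25/\eta^2\rfloor$, rooted at $z=0$, by running steps 2--4 at each node.\\
Find $(\mu,Q)\in\mathcal K_\alpha$ minimizing the Frobenius norm of $M=M_z(\mu,Q)$.\\
Draw $\lceil(2/\eps)\ln(1/\delta)\rceil$ candidates from $N(\mu,C^2\Sigma)$.\\
Give $z$ the children $z\pm(\eta/5)e_j$, where $e_j$ runs over the top $\min(d,\lfloor18/\eta^2\rfloor)$ unit eigenvectors of $M$.\\
Among $0$ and all candidates of norm at most $(1+\eps)C$, return one maximizing $F$.
\caption{Gauss-Universal Algorithm}\label{alg}
\end{algorithm}

We analyze the algorithm over the reals. Enlarging $R$ slightly gives the relevant feasible set an inner ball of radius $2^{-\mathrm{poly}}$, so the ellipsoid method solves step 2 to polynomially many bits. Rounding errors are then absorbed by the slack in the norm and in the rate.

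\section{Theoretical Analysis of Gauss-Universal}
We first analyze the algorithm on a finite list, and then pass to a distribution.

\begin{theorem}\label{thm:alg}
For every list $a_1,\dots,a_n$ and every $R>0$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $v$ with
\[
\|v\|\le(1+\eps)CR\qquad\text{and}\qquad F(v)\ge\Psi_C(\OPT(R))-\eps .
\]
Its running time is $\exp(O(\eps^{-6}\log(2/\eps)))\log(2/\delta)$ times a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
The running time follows from the size of the trees. Let $R=1$, let $v^*$ be optimal, and consider the tree for $\alpha=F(v^*)$.

\emph{Some node has $\|\Sigma\|\le\eta$.} Suppose that a node $z$ satisfies $\|v^*-z\|\le1$ and $\|M\|>\eta$, and put $w=v^*-z$. The set $M_z(\mathcal K_\alpha)$ is convex and contains $ww^T$, and $M$ is its point of least Frobenius norm. Therefore $\ip{M}{ww^T-M}\ge0$, that is,
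\[
w^TMw\ge\|M\|_F^2>\eta^2 .
\]
Since $\|z\|\le2$, we have $\tr M\le9$. Eigenvalues of $M$ that are at most $\eta^2/2$ contribute at most $\eta^2/2$ to $w^TMw$. There are at most $18/\eta^2$ other eigenvalues, and their sum is at most $9$. Hence one of their eigenvectors satisfies $\ip{e_j}{w}^2>\eta^2/18>(\eta/5)^2$. One of the two corresponding children $z'$ has
\[
\|v^*-z'\|^2\le\|v^*-z\|^2-\eta^2/25 .
\]
Starting from the root, this can happen at most $25/\eta^2$ times. So some node has $\|\Sigma\|\le\|M\|\le\eta$. Let $v\sim N(\mu,C^2\Sigma)$ be a candidate at that node.

\emph{The rate.} Put $\beta_i=1-(t_i)_+^2/q_i$ and $s_i^2=a_i^T\Sigma a_i$. The variable $\ip{a_i}{v}-1$ is normal with mean $-t_i$ and variance $C^2s_i^2$. If $t_i\le0$, it is nonnegative with probability at least $1/2=h_C(\beta_i)$. If $t_i>0$, then $\beta_i=s_i^2/(s_i^2+t_i^2)$, and that probability is exactly $h_C(\beta_i)$. The $\beta_i$ have average at least $\alpha$, so Jensen's inequality gives
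\[
\E F(v)\ge\frac1n\sum_ih_C(\beta_i)\ge\Psi_C(\alpha).
\]

\emph{The norm.} We have $\E\|v\|^2=\|\mu\|^2+C^2\tr\Sigma\le C^2$ and
\[
\operatorname{Var}\|v\|^2=4C^2\mu^T\Sigma\mu+2C^4\tr(\Sigma^2)\le6C^4\eta .
\]
By Chebyshev's inequality, $\Pr(\|v\|>(1+\eps)C)\le6\eta/(4\eps^2)=\eps/2$.

Thus $Y=F(v)\mathbf 1[\|v\|\le(1+\eps)C]$ lies in $[0,1]$ and has mean at least $\Psi_C(\alpha)-\eps/2$. If $\Psi_C(\alpha)\le\eps$, the vector $0$ suffices. Otherwise $Y>\Psi_C(\alpha)-\eps$ with probability at least $\eps/2$, and all draws at this node fail with probability at most $\delta$. \qed
\end{proof}

The number of test examples depends on the ratio between the universal and the input-dependent norms, and on no dimension or eigenvalue gap.

\begin{theorem}\label{thm:sample}
Suppose that $\|\A(x)\|\ge r$ whenever the attack succeeds. Draw
\[
n=O\big(\eps^{-4}C^2R^2/r^2+\eps^{-2}\log(2/\delta)\big)
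\]
independent test examples, with a sufficiently large absolute constant. Run Algorithm~\ref{alg} with radius $(1+\eps)R$, and multiply its output by $1+\eps$. With probability at least $1-2\delta$, the result $v$ satisfies
\[
\|v\|\le(1+\eps)^3CR\qquad\text{and}\qquad F(v)\ge\Psi_C\big((\OPT(R)-\eps)_+\big)-2\eps .
\]
\end{theorem}
\begin{proof}
Let $\hat F$ be the empirical version of $F$. Take a $(2/\eps)$-Lipschitz function $\phi$ with $\mathbf1[t\ge1]\le\phi(t)\le\mathbf1[(1+\eps)t\ge1]$. Since $\|a(X)\|\le1/r$, Theorem~\ref{thm:rad} applies. With probability at least $1-\delta$, the empirical and true means of $\phi(\ip{a(X)}{w})$ differ by at most $\eps$ for all $\|w\|\le4CR$. For such $w$,
\[
\hat F((1+\eps)w)\ge F(w)-\eps\qquad\text{and}\qquad F((1+\eps)w)\ge\hat F(w)-\eps .
\]
By the first inequality, the empirical optimum at radius $(1+\eps)R$ is at least $\OPT(R)-\eps$. Now apply Theorem~\ref{thm:alg}, and then the second inequality. \qed
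\end{proof}

\section{Optimality of Gauss-Universal}
The analysis above loses in replacing a two-point distribution, which is extremal for the one-sided Chebyshev inequality, by a Gaussian of the same variance. To show that this loss is unavoidable, we make it NP-hard to tell whether some projection of the $a_i$ has the two-point distribution, or every projection has at most a Gaussian tail.

We start from smooth label cover, stated as Theorem~\ref{thm:lc} in the Appendix. An instance consists of a regular graph on a vertex set $V$, a label set $[k]$, and two maps $\pi_{e,u},\pi_{e,w}$ on $[k]$ for each edge $e=uw$. A labeling $\ell:V\to[k]$ satisfies $e$ if $\pi_{e,u}(\ell(u))=\pi_{e,w}(\ell(w))$. Call a function $\psi$ from $V\times[k]$ to a Euclidean space \emph{consistent} if
\[
\sum_{\ell\in\pi_{e,u}^{-1}(y)}\psi(u,\ell)=\sum_{\ell\in\pi_{e,w}^{-1}(y)}\psi(w,\ell)
\qquad\text{for all edges $e=uw$ and all $y$}.
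\]
The indicator function of a labeling that satisfies every edge is consistent.

\begin{lemma}[after \cite{GRSW,BRS}]\label{lem:spread}
For every $\eta\in(0,1)$ there is a $k$ for which it is NP-hard to distinguish the following two cases.
\begin{description}
\item[Yes:] Some labeling satisfies every edge.
\item[No:] Every consistent $\psi$ with $\E_u\sum_\ell\|\psi(u,\ell)\|^2\le1$ satisfies $\Pr_u(\max_\ell\|\psi(u,\ell)\|>\eta)\le\eta$.
\end{description}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:lc} with $\zeta=\eta^7/2048$, $t=t(\zeta)$ and $\gamma=(\eta/8)(128t^2/\eta^3)^{-2}$. Suppose that $\psi$ violates the No condition. We find a labeling that satisfies a fraction $\zeta$ of the edges.

Call $u$ \emph{light} if $\sum_\ell\|\psi(u,\ell)\|^2\le8/\eta$. At most a fraction $\eta/8$ of the vertices are not light. Let $L_u=\{\ell:\|\psi(u,\ell)\|>\eta/(4t)\}$. For light $u$ we have $|L_u|\le128t^2/\eta^3$. By smoothness, $\pi_{e,u}$ is then injective on $L_u$ for all but a fraction $\eta/8$ of the edges at $u$.

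Choose a random oriented edge $e=uw$. By regularity, with probability at least $\eta-4\cdot\eta/8=\eta/2$, all of the following hold: both endpoints are light, $\pi_{e,u}$ and $\pi_{e,w}$ are injective on $L_u$ and $L_w$, and some $\ell$ has $\|\psi(u,\ell)\|>\eta$. In that case consider the consistency equation at $y=\pi_{e,u}(\ell)$. Each side has at most $t$ terms, so the labels outside $L_u$, respectively $L_w$, contribute norm at most $\eta/4$. Hence both sides have norm greater than $3\eta/4$. The right side has at most one label $\ell'$ from $L_w$, so it has exactly one, and $\|\psi(w,\ell')\|>\eta/2$.

Let each light vertex independently choose a uniform label among those of norm greater than $\eta/2$, if there are any. There are at most $32/\eta^3$ of them. Label the remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $(\eta/2)(\eta^3/32)^2=\zeta$. \qed
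\end{proof}

In the No case, a random linear combination of the values at a typical vertex is close to Gaussian. Its variance, however, may differ greatly between vertices, and this creates heavy tails. The next lemma evens out the variances. It is essential that its bound does not depend on $W$ and needs only a first moment.

A \emph{grid} with $W$ rows and $H$ columns is an array $(u_{i,c})$ of independent uniform vertices. A \emph{path} is a sequence $c=(c_1,\dots,c_W)\in[H]^W$, and it reads the tuple $S_c=(u_{1,c_1},\dots,u_{W,c_W})$.

\begin{lemma}\label{lem:grid}
Let $m:V^W\to[0,\infty)$ have mean at most $1$. For a grid with $H$ columns, let $T_H=H^{-W}\sum_cm(S_c)$. Then for every $J\ge1$,
\[
\frac1J\sum_{j=0}^{J-1}\E\big(\sqrt{T_{2^j}}-1\big)_+\le\sqrt{8/J}.
\]
\end{lemma}
\begin{proof}
Let $x_j=\E\sqrt{T_{2^j}}$, which lies in $[0,1]$. Take a grid $G$ with $2^{j+1}$ columns and path average $T$. Split each row into a first and a second half, uniformly and independently. Let $T'$ and $T''$ be the path averages of the two resulting grids. They are independent copies of $T_{2^j}$, and $\E[T'\mid G]=\E[T''\mid G]=T$.

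Put $\Delta=\sqrt T-\E[\sqrt{T'}\mid G]$. Then $\Delta\ge0$ and $\E\Delta=x_{j+1}-x_j$, and
\[
\E\big[(\sqrt{T'}-\sqrt T)^2\mid G\big]=2\sqrt T\,\Delta .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\E|\sqrt{T'}-\sqrt T|\le\E\big[T^{1/4}\sqrt{2\Delta}\big]\le\sqrt{2(x_{j+1}-x_j)} .
\]
The same holds for $T''$. Using $x_j\le1$, and then independence and Jensen's inequality,
\[
\E(\sqrt{T'}-1)_+\le\E|\sqrt{T'}-x_j|\le\E|\sqrt{T'}-\sqrt{T''}|\le\sqrt{8(x_{j+1}-x_j)} .
\]
The increments sum to at most $1$, so the claim follows from concavity of the square root. \qed
\end{proof}

Simply averaging over paths would also smooth away the solution in the Yes case. We prevent this with random pointers, under which a labeling selects exactly one path.

\begin{theorem}\label{thm:core}
For every $\eps\in(0,1)$ there is a $q$ with the following property. Given rational matrices $B_1,\dots,B_N\in\R^{q\times d}$ with $\frac1N\sum_iB_i^TB_i\preceq I$, it is NP-hard to distinguish the following two cases.
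\begin{description}
\item[Yes:] There is a unit vector $v$ such that $B_iv$ is a standard basis vector for at least $(1-\eps)N$ indices $i$.
\item[No:] For every unit vector $v$, at least $(1-\eps)N$ indices $i$ satisfy both $\|B_iv\|_\infty\le\eps$ and $\|B_iv\|\le1+\eps$.
\end{description}
\end{theorem}
\begin{proof}
Choose, in this order,
\[
J=\lceil648/\eps^4\rceil,\qquad\text{an even }W\ge2^J\ln(2^J/\eps),\qquad\eta=\frac{\eps^3}{6W4^{JW}} .
\]
Take an instance of Lemma~\ref{lem:spread} for this $\eta$.

\emph{Construction.} Let $\mathcal L\subseteq\R^{V\times[k]}$ be the subspace of consistent real functions. Let $d=(|V|k)^W$, and let $P$ be the orthogonal projection of $\R^d$ onto $\mathcal L^{\otimes W}$. It is rational and computable in polynomial time. To $v\in\R^d$ associate $\psi=|V|^{W/2}Pv$. This is a function $\psi(S,\lambda)$ of $S\in V^W$ and $\lambda\in[k]^W$. Define its total and marginal masses by
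\[
m(S)=\sum_\lambda\psi(S,\lambda)^2,\qquad m_i(S,\ell)=\sum_{\lambda:\lambda_i=\ell}\psi(S,\lambda)^2 .
\]
Then $\E_Sm(S)=\|Pv\|^2\le\|v\|^2$.

Draw a random matrix $B$ as follows. Choose $j$ uniformly in $\{0,\dots,J-1\}$, and a grid with $W$ rows and $H=2^j$ columns. For each row $i$, column $y$ and label $\ell$, choose an independent uniform \emph{pointer} $\nu(i,y,\ell)\in[H]$. Call a pair $(c,\lambda)\in[H]^W\times[k]^W$ \emph{closed} if
\[
\nu(i,c_i,\lambda_i)=c_{i+1}\quad\text{for }i=1,\dots,W,\qquad\text{where }c_{W+1}=c_1 .
\]
Define
\[
(Bv)_{c,\lambda}=\psi(S_c,\lambda)\,\mathbf1[(c,\lambda)\text{ is closed}],
\]
padded with zeros to length $q=(2^Jk)^W$. There are polynomially many outcomes, and their probabilities have a common denominator of polynomial size. Let $B_1,\dots,B_N$ list them with the appropriate multiplicities.

Each pair is closed with probability $H^{-W}$. Therefore
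\begin{equation}\label{eq:mean}
\E\big[\|Bv\|^2\mid j,\text{grid}\big]=H^{-W}\sum_cm(S_c)=T_H .
\end{equation}
Each $S_c$ is uniform, so $\E B^TB=P\preceq I$.

\emph{The Yes case.} Let $\ell^*$ satisfy every edge. Let $\psi$ be the $W$-th tensor power of its indicator function, and let $v=|V|^{-W/2}\psi$, which is a unit vector. Given the grid, the maps
\[
g_i(y)=\nu(i,y,\ell^*(u_{i,y})),\qquad i=1,\dots,W,
\]
are independent uniform maps from $[H]$ to $[H]$. The vector $Bv$ has entries in $\{0,1\}$, and its ones correspond bijectively to the fixed points of $g_W\circ\dots\circ g_1$. Each $g_i$ merges two given distinct points with probability $1/H$. So the composition is constant, except with probability at most $H(1-1/H)^W\le\eps$. A constant map has exactly one fixed point.

\emph{The No case.} Fix a unit vector $v$. Call $S$ \emph{spread} if $m_i(S,\ell)\le\eta$ for all $i$ and $\ell$. We first show that
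\begin{equation}\label{eq:spread}
\Pr_S(S\text{ is not spread})\le2W\eta .
\end{equation}
Fix $i$ and all entries of $S$ except the $i$-th. Regard $\psi$ as a function of $(S_i,\lambda_i)$ whose value is a vector indexed by the other $W-1$ labels. This function is consistent because $\psi\in\mathcal L^{\otimes W}$, and its squared norm at $(S_i,\ell)$ is $m_i(S,\ell)$. By Markov's inequality, $\E_{S_i}m(S)\le1/\eta$ for all but a fraction $\eta$ of the choices of the other entries. For such a choice, apply Lemma~\ref{lem:spread} to $\sqrt\eta$ times the function. It gives $\Pr_{S_i}(\max_\ell m_i(S,\ell)>\eta)\le\eta$. A union bound over $i$ proves~\eqref{eq:spread}.

We now exclude three events, each of probability at most $\eps/3$.

The first is that some $S_c$ is not spread. By~\eqref{eq:spread}, it has probability at most $2W\eta H^W\le\eps/3$. Outside it, $\|Bv\|_\infty\le\sqrt\eta\le\eps$.

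The second is that $\sqrt{T_H}>1+\eps/3$. By Lemma~\ref{lem:grid} and Markov's inequality, it has probability at most $(3/\eps)\sqrt{8/J}\le\eps/3$.

Condition on a value of $j$ and a grid outside these two events, so that $T_H\le2$. The third event is that $\|Bv\|^2>T_H+\eps$. If $\lambda_i\ne\lambda_i'$ for all $i$, then the events that $(c,\lambda)$ and $(c',\lambda')$ are closed involve disjoint sets of pointers, and are independent. Bounding every other covariance of these events by $1$, we get
\[
\operatorname{Var}_\nu\|Bv\|^2\le\sum_{c,c'}\sum_\lambda\psi(S_c,\lambda)^2\sum_{i=1}^Wm_i(S_{c'},\lambda_i)
\le W\eta H^{2W}T_H\le\eps^3/3 .
\]
By~\eqref{eq:mean} and Chebyshev's inequality, the third event has conditional probability at most $\eps/3$.

Outside all three events, $\|Bv\|^2\le(1+\eps/3)^2+\eps\le(1+\eps)^2$. \qed
\end{proof}

We can now match Theorem~\ref{thm:alg}.

\begin{theorem}\label{thm:hard}
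Fix $\alpha\in(0,1)$, $C\ge1$ and $\eps>0$. Given a list $a_1,\dots,a_n$, it is NP-hard to distinguish
\[
\OPT(1)\ge\alpha\qquad\text{from}\qquad\OPT(C)\le\Psi_C(\alpha)+\eps .
\]
\end{theorem}
\begin{proof}
The value $\Psi_C(\alpha)$ is the minimum of $\E h_C(\beta)$ over random $\beta\in[0,1]$ with mean $\alpha$ and at most two values. Since $h_C$ is continuous and $\alpha<1$, we can perturb a minimizer so that its values and probabilities are rational, its values lie in $(0,1)$, and
\[
\E\beta>\alpha,\qquad\E h_C(\beta)\le\Psi_C(\alpha)+\eps/2 .
\]
Let $Z_\beta$ equal $1$ with probability $\beta$, and $-\beta/(1-\beta)$ otherwise. It has mean $0$ and variance $\sigma_\beta^2=\beta/(1-\beta)$.

Take an instance of Theorem~\ref{thm:core} with a small parameter $\tau$ in place of $\eps$. Draw $\beta$, a uniform index $i$, and a vector $\xi\in\R^q$ of independent copies of $Z_\beta$. Output $a=B_i^T\xi$. As $q$ is constant, this distribution is uniform on a list of polynomial length.

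In the Yes case, whenever $B_iv$ is a standard basis vector, $\ip{a}{v}$ is a copy of $Z_\beta$. Hence $F(v)\ge(1-\tau)\E\beta\ge\alpha$ for small $\tau$.

In the No case, let $\|v\|\le C$. For all but a fraction $\tau$ of the indices, $b=B_iv$ satisfies $\|b\|_\infty\le C\tau$ and $\|b\|\le(1+\tau)C$. Fix such a $b$ and a value of $\beta$. If $\|b\|\le\sqrt\tau$, then $\Pr(\ip{\xi}{b}\ge1)\le\sigma_\beta^2\tau$ by Chebyshev's inequality. Otherwise Theorem~\ref{thm:be} gives
\[
\Pr(\ip{\xi}{b}\ge1)\le\Phi\Big(-\frac1{\sigma_\beta\|b\|}\Big)+\frac{\E|Z_\beta|^3}{\sigma_\beta^3}\,C\sqrt\tau
\le h_{(1+\tau)C}(\beta)+O(\sqrt\tau).
\]
Thus $F(v)\le\E h_C(\beta)+o(1)$ as $\tau\to0$, uniformly over $v$ and over the instance. A sufficiently small constant $\tau$ completes the proof. \qed
\end{proof}

Since $F(v)$ is easy to evaluate, a polynomial-time attack that guarantees more than $\Psi_C(\alpha)+\eps$ at norm $CR$ would imply $\mathrm P=\mathrm{NP}$, or $\mathrm{NP}=\mathrm{RP}$ if it is randomized. Since $\Psi_C$ is continuous in $C$, this remains true when the attack is given a sufficiently small slack in the norm, as in Theorem~\ref{thm:alg}. The value $\alpha=1$ must be excluded, because satisfying all the inequalities is a convex problem.

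\section{Discussion}
\noindent\textbf{The price of efficiency in norm.}
An attacker can compensate for limited computation with a larger perturbation. The required increase has a sharp threshold.

\begin{corollary}\label{cor:norm}
Let $C=\kappa/\sqrt{2\alpha\ln(1/\alpha)}$ with $\kappa>0$ fixed, and let $\alpha\to0$. The optimal efficient rate $\Psi_C(\alpha)$ is $o(\alpha)$ if $\kappa<1$, and is eventually at least $(1-1/\kappa)\alpha/7$ if $\kappa>1$.
\end{corollary}
\begin{proof}
The first claim follows from $\Psi_C(\alpha)\le h_C(\alpha)\le\alpha^{(1-\alpha)/\kappa^2}$. For the second, put $\beta_0=\alpha/\kappa$. For small $\alpha$ we have $h_C(\beta_0)=\alpha^{1/\kappa+o(1)}\ge C^{-2}$, so $h_C(\beta)\ge\beta$ on $[\beta_0,C^{-2}]$. For $\beta\ge C^{-2}$ we have $h_C(\beta)\ge\Phi(-1)>1/7$. Hence the affine function $(\beta-\beta_0)/7$ lies below $h_C$, and therefore below $\Psi_C$. \qed
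\end{proof}

\noindent\textbf{Neural networks and many classes.}
Suppose that a classifier with $K$ classes is affine on a large enough ball around each input. Then input $i$ comes with vectors $a_{i,1},\dots,a_{i,K-1}$, one for each competing class, and it is fooled when some $\ip{a_{i,y}}{v}$ is at least $1$.

Every such list arises from a ReLU network with one hidden layer. On $(x',x)\in\R^n\times\R^d$, take the scores $f_0=0$ and
\[
f_y(x',x)=-1+\sum_{i=1}^n\Big[\big(x_i'+\ip{a_{i,y}}{x}\big)_+-(x_i')_+\Big],\qquad 1\le y<K,
\]
with ties resolved against class $0$. Let the $i$-th input have $x=0$, $x'_i=L$, and all other entries of $x'$ equal to $-L$, where $L>C(1+\max\|a_{i,y}\|)$. After any perturbation $(v',v)$ of norm at most $C$, its scores are $f_y=\ip{a_{i,y}}{v}-1$. In particular, Theorem~\ref{thm:hard} holds for the true fooling rate of two-class networks, even though each single input is trivial to attack optimally.

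\begin{corollary}\label{cor:classes}
Fix $K\ge2$, $\alpha\in(0,1)$ and $\eps>0$, and let $p=\Phi\big(-\sqrt{(K-1)/\alpha-1}\big)$. For $K$-class lists whose best fooling rate at norm $1$ is at least $\alpha$, the rate $p-\eps$ is attainable in polynomial time at norm $1+\eps$. It is NP-hard to distinguish these lists from lists whose best rate at norm $1$ is at most $(K-1)p+\eps$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:alg} with $C=1$ to the list of all $n(K-1)$ vectors. Its optimum is at least $\alpha/(K-1)$, and its objective is at most the $K$-class fooling rate.

For hardness, take a rational $\beta<1/(K-1)$ slightly larger than $\alpha/(K-1)$. Assign each of the $q$ coordinates independently to class $y$ with probability $\beta$, for $1\le y<K$, and otherwise to no class. Let $\xi^y$ equal $1$ on the coordinates assigned to $y$, and $-\beta/(1-\beta)$ elsewhere. A random input has the vectors $B_i^T\xi^1,\dots,B_i^T\xi^{K-1}$, with $B_i$ as in the proof of Theorem~\ref{thm:hard}. In the Yes case the rate is at least $(1-\tau)(K-1)\beta\ge\alpha$. Each $\xi^y$ consists of independent copies of $Z_\beta$. So in the No case, that proof and a union bound give rate at most $(K-1)h_1(\beta)+o(1)$. \qed
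\end{proof}

\noindent\textbf{Other norms.}
Theorem~\ref{thm:hard} also holds for $\ell_p$ budgets with $2\le p\le\infty$. In the Yes case of Theorem~\ref{thm:core}, the coordinates belonging to each $S$ contain exactly one nonzero entry of $v$, equal to $|V|^{-W/2}$. Pad each such group with unused coordinates to a power of $4$, and apply a normalized Hadamard matrix to it. After this rational orthogonal change of variables, all entries of $v$ have the same absolute value. The $\ell_p$ ball through $v$ then lies inside the Euclidean ball through $v$, so the No case is preserved. We do not know the exact curve for $p>2$.

\medskip
\noindent\textbf{Connection with robust statistics.}
In a point set with mean $0$ and covariance at most $I$, every subset of density at least $\alpha$ has a mean of norm at most $\sqrt{1/\alpha-1}$. For a Gaussian the norm is at most $\sqrt{2\ln(1/\alpha)}$. Hopkins and Li~\cite{HL} used the Small-Set Expansion Hypothesis to show that improving on the covariance certificate is hard. Theorem~\ref{thm:core} gives the whole gap without that hypothesis.

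\begin{corollary}
Fix $\alpha\in(0,1)$ and $\eps>0$. Given a point set with mean $0$ and covariance at most $I$, let $D$ be the largest norm of the mean of a subset of density at least $\alpha$. It is NP-hard to distinguish $D\ge\sqrt{1/\alpha-1}-\eps$ from $D\le\sqrt{2\ln(1/\alpha)}+\eps$, whenever these cases are disjoint.
\end{corollary}
\begin{proof}
Use the points $B_i^T\xi/\sigma_\beta$ from the proof of Theorem~\ref{thm:hard}, with a fixed $\beta$ slightly above $\alpha$ and $\sigma_\beta$ rational. In the Yes case, a fraction at least $\alpha$ of them have projection $1/\sigma_\beta=\sqrt{1/\beta-1}$ on $v$.

In the No case, fix a unit vector $v$ and put $s=\sqrt{2\ln(1/\alpha)}$. We have $\ln\E e^{tZ_\beta/\sigma_\beta}=(1+o(1))t^2/2$ as $t\to0$. So for each index satisfying the No condition, $\E_\xi\exp(s\ip{\xi}{B_iv}/\sigma_\beta)\le\exp(s^2/2+o(1))$ as $\tau\to0$. In a subset of density at least $\alpha$, the points from these indices have density at least $\alpha-\tau$. By Jensen's inequality their mean projection is at most $(s^2/2+\ln(1/\alpha))/s+o(1)=s+o(1)$. By the Cauchy--Schwarz inequality, the other points add at most $\sqrt\tau/\alpha$ to the mean of the subset. \qed
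\end{proof}

\noindent\textbf{Scope.}
Our algorithm competes with the best perturbation in the halfspace model. A classifier with curved boundaries may have better perturbations that the vectors $\A(x)$ do not reveal. Our hardness results are worst-case statements, and they do not prevent heuristics from doing better on particular trained networks. We have not optimized the dependence of the running time on $\eps$.

\section{Conclusion}
We determined the exact trade-off between norm and fooling rate for efficient universalization in the halfspace model. An optimal method fits a mean and a covariance to a sample of input-dependent perturbations, and draws the universal perturbation from the corresponding Gaussian. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method has a better guarantee at any optimal rate below $1$ or any constant increase of the norm, even with full access to the network and the data.

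\section{Appendix}
We state here the three published results used in our proofs.

\begin{theorem}[smooth label cover \cite{GRSW}, in the form given in \cite{BRS}]\label{thm:lc}
For all $\zeta,\gamma>0$ there are integers $k=k(\zeta,\gamma)$, $k'=k'(\zeta,\gamma)$ and $t=t(\zeta)$ with the following property. Consider instances on regular graphs, with maps $\pi_{e,u}:[k]\to[k']$, such that
\begin{enumerate}
\item every preimage $\pi_{e,u}^{-1}(y)$ has at most $t$ elements, and
\item for every vertex $u$ and all $\ell\ne\ell'$, at most a fraction $\gamma$ of the edges $e$ at $u$ have $\pi_{e,u}(\ell)=\pi_{e,u}(\ell')$.
\end{enumerate}
It is NP-hard to distinguish such instances in which some labeling satisfies every edge from those in which every labeling satisfies less than a fraction $\zeta$ of the edges.
\end{theorem}

\begin{theorem}[Rademacher bound for linear classes \cite{BM}]\label{thm:rad}
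Let $a_1,\dots,a_n$ be independent copies of a random vector $a$ with $\|a\|\le A$, and let $\phi:\R\to[0,1]$ be $L$-Lipschitz. With probability at least $1-\delta$,
\[
\sup_{\|w\|\le B}\Big|\frac1n\sum_i\phi(\ip{a_i}{w})-\E\phi(\ip{a}{w})\Big|
=O\Big(\frac{LAB+\sqrt{\log(2/\delta)}}{\sqrt n}\Big).
\]
\end{theorem}

\begin{theorem}[Berry--Esseen, see \cite{Shevtsova}]\label{thm:be}
Let $\xi_1,\dots,\xi_q$ be independent copies of a variable $Z$ with mean $0$ and variance $\sigma^2>0$. For all $b\ne0$ and all $t$,
\[
\Big|\Pr(\ip{\xi}{b}\ge t)-\Phi\Big(-\frac t{\sigma\|b\|}\Big)\Big|
\le\frac{\E|Z|^3}{\sigma^3}\cdot\frac{\sum_j|b_j|^3}{\|b\|^3}
\le\frac{\E|Z|^3}{\sigma^3}\cdot\frac{\|b\|_\infty}{\|b\|}.
\]
\end{theorem}

\end{document}
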